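\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\allowdisplaybreaks

\title{Risk-Seeking Variational Bayes and the Price of Approximate Inference in Sequential Decision-Making}
\author{Claude}
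\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian decision problems in which each decision determines what is observed next and the posterior can only be approximated. Thompson sampling can then incur linear regret from a small constant Kullback--Leibler (KL) error. We show that risk-sensitive variational Bayes (RSVB), run with a negative (risk-seeking) sensitivity, tolerates errors that grow with the horizon. Take a $k$-armed bandit with bounded means, sub-Gaussian noise and an arbitrary prior, and suppose that the fits to the risk-tilted posterior have average KL error at most $g$, where $k(1+g)\le T$. A sampling form of RSVB, tuned to $g$, then has Bayesian regret $O(\sqrt{k(1+g)T})$ over $T$ rounds. Among learners that see the data only through approximate inference, this rate is optimal up to an absolute constant, and the sensitivity parameter traces the optimal trade-off between regret under exact and under inexact inference. In any problem with confidence bounds of a standard form, the inference error is simply added to the confidence term of the usual regret bound. We also prove frequentist bounds for any variational family that satisfies a prior mass condition. In Gaussian linear bandits with finitely many actions, the mean-field error cancels exactly in the index form of RSVB, whereas plug-in use of the same family can have linear regret. We apply the results to the censored newsvendor, linear bandits and episodic reinforcement learning with bounded coverability.
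\end{abstract}

\section{Introduction}

The subject of this paper is the risk-sensitive Bayesian decision problem
\begin{equation}\tag{SO}
\min_{a\in\sA}\ \frac1\gamma\log\E_{\Pi_t}\big[\exp(\gamma R(a,\theta))\big],
\end{equation}
in which $\sA$ is a set of decisions, $R$ is a model risk, $\Pi_t$ is the current posterior of the parameter $\theta$, and $\gamma$ is a sensitivity. The Donsker--Varadhan formula writes this objective as an optimization over distributions on $\theta$. Jaiswal, Honnappa and Rao~\cite{JHR} restrict that optimization to a tractable family $\sQ$ and call the result \emph{risk-sensitive variational Bayes} (RSVB). Its limit as $\gamma\to0$ is \emph{naive} VB, which fits the posterior first and decides afterwards. The case $\gamma=1$ is \emph{loss-calibrated} VB~\cite{LHG}.

For a fixed $\gamma>0$ and passively collected data, it is shown in~\cite{JHR} that RSVB decisions converge. The rate is the one obtained there for naive VB, and the dependence of performance on $\gamma$ is left open. Two questions therefore remain. When does it pay to let the loss enter the approximation? And what does the sensitivity control?

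We answer both for \emph{sequential} problems, where decisions generate the data. Approximation errors are especially costly there. A variational posterior may ignore a plausible region of the parameter space. The decisions that would test that region are then never taken, so the error is never corrected. Phan, Abbasi-Yadkori and Domke~\cite{PAD} showed that a small constant error is enough to give Thompson sampling linear regret. Yet the KL error of a mean-field approximation typically grows with the number of parameters.

Our main finding is that the risk-seeking range $\gamma<0$ repairs this failure. An error of $g$ nats costs order $g/|\gamma|$ per round, in exchange for exploration whose total cost is proportional to $|\gamma|$. Throughout, $g$ is the error of the fit to the \emph{risk-tilted} posterior, measured in the direction of KL divergence that variational inference minimizes. Our contributions are as follows.
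\begin{enumerate}
\item For $k$-armed bandits with bounded means, sub-Gaussian noise and any prior, a sampling form of RSVB has Bayesian regret at most
\[
k(2+12|\gamma|)+\frac{(2g+7)T}{|\gamma|}
\]
(Theorem~\ref{thm:arms}). Nothing is assumed about the approximation except its average error.
\item We prove a matching lower bound for all learners that see the data only through an approximate inference procedure (Theorem~\ref{thm:lower}). For $k(1+g)\le T$, their optimal worst-case regret is of order $\sqrt{k(1+g)T}$, with no logarithmic gap. For $g\ge1$, varying $\gamma$ traces their optimal trade-off between regret under exact and under inexact inference (Corollary~\ref{cor:opt}).
\item Suppose that a problem has confidence bounds with log-complexity $c$ and total squared width $d$, so that the usual regret bound is of order $\sqrt{dcT}+d$. Suitably tuned RSVB then has regret at most $\sqrt{d(2c+g)T}+d$ (Theorem~\ref{thm:main}). A misspecified prior enters in the same additive way. We also give frequentist bounds under a prior mass condition on the family $\sQ$ (Theorem~\ref{thm:freq}).
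\item We separate RSVB from its special cases. With the mean-field family, naive VB and every $\gamma>0$ can have linear regret. In Gaussian linear bandits with finitely many actions, the index form of mean-field RSVB makes the same decisions as its exact counterpart, while plugging the mean-field posterior into (SO) can have linear regret for every $\gamma$ (Section~\ref{sec:special}).
\end{enumerate}

The Bayesian analysis of exact Thompson sampling rests on the fact that a posterior draw and the true parameter have the same conditional law. An error of $g\ge1$ nats destroys this. For a draw from the tilted posterior we use an identity between exponential moments in its place. Such an identity survives a KL perturbation at an additive cost (Lemma~\ref{lem:key}).

Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} contains the upper and lower bounds. Section~\ref{sec:special} treats special cases, Section~\ref{sec:app} gives three applications, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

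\section{Existing literature and our work}\label{sec:lit}

Loss-aware variational inference was introduced in~\cite{LHG} and analysed in~\cite{JHR}. See~\cite{Plummer} for a recent geometric treatment. These works concern a single decision. Maus et al.~\cite{Maus} use utility-calibrated inference sequentially, in Bayesian optimization, and evaluate it empirically.

Guarantees for exploration with approximate posteriors have required either small errors or control of a stronger kind. Qin et al.~\cite{Qin} bound the regret of approximate Thompson sampling by the exact bound plus a term that is linear in $T$ unless the error vanishes. Huang et al.~\cite{Huang} obtain logarithmic regret in Bernoulli bandits when two different $\alpha$-divergences are bounded. They also show that one bounded divergence is not enough for the algorithms they study. Other results concern particular schemes in log-concave models, such as Langevin sampling~\cite{Mazumdar} and full-covariance Gaussian variational inference~\cite{VITS}. The latter has regret $\tilde O(p^{3/2}\sqrt T)$ in $p$-dimensional linear bandits. We assume a bound on one KL divergence only, and allow it to be $o(T)$.

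Biasing a model towards high value is an old idea~\cite{KB}, and neither of the exact criteria below is ours. O'Donoghue~\cite{ODonoghue} uses risk-seeking exponential utility for exploration. The tilted distribution in Algorithm~2 is of the kind used in feel-good Thompson sampling~\cite{Zhang22,LZG} and in optimistic posterior sampling for reinforcement learning~\cite{AZ,GEC}. Those analyses assume exact sampling. Their extensions to approximate sampling~\cite{HZD,Ishfaq} require a small error in total variation. When $\sQ$ consists of point masses, RSVB reduces to the ``maximize to explore'' rule of Liu et al.~\cite{MEX}. Theorem~\ref{thm:freq}(ii) is the part of this paper closest to these works: it combines their argument with the standard analysis of tempered posteriors~\cite{Zhang06,AR}. To our knowledge, the tolerance of large KL errors for arbitrary priors, the sharp rate in $g$, and the trade-off in Theorem~\ref{thm:lower} are new.

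We also borrow several ideas. Russo and Van Roy~\cite{RVR} used confidence bounds to analyse an algorithm that never computes them. Bubeck and Liu~\cite{BL} proved the $O(\sqrt{kT})$ Bayesian bound for exact Thompson sampling. Our lower bound resembles the Pareto bounds of Lattimore~\cite{Lattimore} and the disguising arguments used for corrupted bandits~\cite{LMP}. The cancellation in Section~\ref{sec:gauss} is the reason why linear response covariances are exact for Gaussian targets~\cite{GBJ}.

\section{Problem Setup}\label{sec:setup}

In round $t=1,\dots,T$, where $T\ge2$, the decision maker chooses $a_t\in\sA$ and observes $\xi_t\sim P_{\theta,a_t}$. The law $P_{\theta,a}$ has density $p_\theta(\cdot\mid a)$ with respect to a measure that does not depend on $\theta$. A \emph{strategy} is any randomized rule for choosing $a_t$ from the past. For a prior $\Pi$ on $\Theta$, the posterior before round $t$ is
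\[
d\Pi_t(\theta)\propto\prod_{s<t}p_\theta(\xi_s\mid a_s)\,d\Pi(\theta).
\]
To avoid minus signs we use the reward $r=-R$ and put
\[
\lambda=-\gamma>0 .
\]
Let $V(\theta)=\max_a r(a,\theta)$, attained at $a(\theta)$. All spaces are standard Borel and all maps are measurable. We assume that $\int\exp(\lambda\sup_a|r(a,\theta)|)\,d\Pi<\infty$.

\subsection{Risk-Seeking Variational Bayes}

For a function $h$ on $\Theta$, define $\Phi_t(h)=\log\E_{\Pi_t}e^h$ and the tilted posterior $d\Pi_t^h=e^{h-\Phi_t(h)}d\Pi_t$. The variational objective is
\begin{equation}\label{eq:elbo}
\sL_t(h,Q):=\E_Qh-\KL(Q\|\Pi_t)=\Phi_t(h)-\KL(Q\|\Pi_t^h).
\end{equation}
Up to a constant that depends on neither $h$ nor $Q$, it is the evidence lower bound plus $\E_Qh$. It can therefore be optimized without normalizing the posterior.

For $\gamma<0$, the RSVB problem of~\cite{JHR} is to maximize $\sL_t(\lambda r(a,\cdot),Q)$ jointly over $a\in\sA$ and $Q\in\sQ$. This gives our first algorithm. Moving the maximum over $a$ inside the expectation gives the second, which needs one fit per round.

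\medskip
\noindent\textbf{Algorithm 1 (index form).} For each $a$, fit $Q_{t,a}\in\sQ$ by maximizing $\sL_t(\lambda r(a,\cdot),\,\cdot\,)$. Play an action with the largest fitted value.

\smallskip
\noindent\textbf{Algorithm 2 (sampling form).} Fit $Q_t\in\sQ$ by maximizing $\sL_t(\lambda V,\,\cdot\,)$. Draw $\theta_t'\sim Q_t$ and play $a_t=a(\theta_t')$.

\medskip
The maximization over $\sQ$ need not be exact. We define the \emph{inference error} of the fits actually used by
\begin{equation}\label{eq:g}
g_t=\begin{cases}
\max_a\KL\big(Q_{t,a}\|\Pi_t^{\lambda r(a,\cdot)}\big)-\min_a\KL\big(Q_{t,a}\|\Pi_t^{\lambda r(a,\cdot)}\big)&\text{for Algorithm 1},\\[2pt]
\KL\big(Q_t\|\Pi_t^{\lambda V}\big)&\text{for Algorithm 2}.
\end{cases}
\end{equation}
It accounts for both the restriction to $\sQ$ and imperfect optimization. In the index form only the spread of the errors over actions matters.

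\subsection{Notations and Definitions}

Let $\sF_t$ be generated by the first $t-1$ rounds and by all internal randomness used up to and including the fit in round $t$. It does not include the draw $\theta'_t$. We write $\E_\theta$ for expectation at a fixed parameter, and $\E^{\Pi}$ when $\theta$ is drawn from $\Pi$.

\begin{definition}[Cumulative optimality gap]
The regret at $\theta$ is
\[
\Reg_T(\theta)=\E_\theta\sum_{t=1}^T\big[V(\theta)-r(a_t,\theta)\big].
\]
The Bayesian regret under a distribution $\Pi^*$ is $\Reg_T(\Pi^*)=\int\Reg_T(\theta)\,d\Pi^*(\theta)$.
\end{definition}

The algorithms always use the prior $\Pi$, but we let the parameter be drawn from any $\Pi^*$. We write $\E^*=\E^{\Pi^*}$ and
\[
\kappa=\KL(\Pi^*\|\Pi),\qquad \bar g=\frac1T\sum_{t=1}^T\E^*g_t .
\]
The usual Bayesian regret is the case $\kappa=0$.

\begin{definition}[$k$-armed problem]
A problem is $k$-armed if $|\sA|=k\ge2$ and the observation $\xi\sim P_{\theta,a}$ is real, has mean $r(a,\theta)\in[-1,1]$, and satisfies $\E\exp(u(\xi-r(a,\theta)))\le e^{u^2/2}$ for all $u\in\R$. The space $\Theta$, the likelihood and the prior are otherwise arbitrary.
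\end{definition}

For lower bounds we must say what a learner can compute.

\begin{definition}[Inference engine]\label{def:engine}
A \emph{$g$-accurate engine} is a possibly randomized procedure that sees the actions and observations. In round $t$ it answers any bounded query $h:\Theta\to\R$ with a distribution $Q^h$ and a number $\hat\Phi(h)$ such that
\[
\KL(Q^h\|\Pi_t^h)\le g,\qquad |\hat\Phi(h)-\Phi_t(h)|\le g .
\]
The \emph{exact engine} is the one with $g=0$. An \emph{engine-based learner} knows the model, the prior, $T$ and its own past actions, and may make unlimited queries. It learns about the observations only from the answers.
\end{definition}

Algorithm~2 is an engine-based learner, as are approximate Thompson sampling and approximate Bayesian upper confidence bound rules.

\subsection{Assumptions}

The $k$-armed results need no further assumption. For general problems we use the following condition, which collects the ingredients of a standard analysis by confidence bounds.

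\begin{assumption}[Confidence bounds]\label{as:conf}
There are constants $c,d>0$ with the following property. For every strategy and every $t\le T$ there are $\sF_t$-measurable functions $Z_t:\Theta\to[0,\infty)$ and $v_t,w_t:\sA\to[0,\infty)$ such that
\begin{enumerate}
\item[(i)] $r(a,\theta')-r(a,\theta)\le v_t(a)+w_t(a)\sqrt{Z_t(\theta)+Z_t(\theta')}$ for all $a,\theta,\theta'$;
\item[(ii)] $\E^{\Pi}\exp Z_t(\theta)\le e^c$;
\item[(iii)] $\sum_{t\le T}v_t(a_t)\le d$ and $\sum_{t\le T}w_t(a_t)^2\le d$ along every trajectory.
\end{enumerate}
\end{assumption}

The sublevel sets of $Z_t$ are confidence sets, $w_t$ is a width, and $v_t$ covers an initial phase without data. These objects appear only in the proofs. The algorithms never compute them.

For a tempered likelihood, condition (ii) can be dispensed with. Let $H^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. For a fixed $\theta_0$, put
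\[
S_t(\theta)=\sum_{s<t}H^2(P_{\theta_0,a_s},P_{\theta,a_s}).
\]

\begin{assumption}[Extrapolation at $\theta_0$]\label{as:extra}
There are $\sF_t$-measurable $v_t,w_t\ge0$ that satisfy Assumption~\ref{as:conf}(iii) and
$r(a,\theta)-r(a,\theta_0)\le v_t(a)+w_t(a)\sqrt{S_t(\theta)}$ for all $a$ and $\theta$.
\end{assumption}

This is a condition of eluder type~\cite{RVR,GEC}. It involves no tests and no covering numbers.

\section{Analysis of the Cumulative Optimality Gap}\label{sec:main}

We begin with the lemma that replaces probability matching.

\begin{lemma}\label{lem:key}
Run Algorithm~2. Let $Z_t:\Theta\to[-\infty,\infty)$ be $\sF_t$-measurable with $\E^\Pi\exp Z_t(\theta)\le e^c$, and let
\[
X_t=\lambda\big(V(\theta)-V(\theta_t')\big)+Z_t(\theta_t').
\]
Then $\E^*X_t\le\kappa+\E^*g_t+c$ and $\E^*(X_t)_+\le\kappa+\E^*g_t+\log(1+e^c)$.
\end{lemma}

The first term of $X_t$ measures how pessimistic the draw is, and the second how poorly it fits the data. The lemma controls their sum. A draw may fit poorly, but only in return for a high value.

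\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:conf}, for every $\lambda>0$ and every $\Pi^*$, Algorithm~2 satisfies
\begin{equation}\label{eq:main}
\Reg_T(\Pi^*)\le\frac{T}{\lambda}\,(\bar g+2\kappa+2c)+d\Big(1+\frac\lambda4\Big).
\end{equation}
If $\sA$ is finite, Algorithm~1 satisfies the same bound with $\bar g+\log|\sA|$ in place of $\bar g$.
\end{theorem}

If we take $\lambda=2\sqrt{GT/d}$ and the first bracket in~\eqref{eq:main} is at most $G$, then
\begin{equation}\label{eq:tuned}
\Reg_T(\Pi^*)\le\sqrt{dGT}+d .
\end{equation}
Thus an inference error as large as the statistical complexity $c$ changes the bound by a constant factor only.

In $k$-armed problems, Theorem~\ref{thm:main} loses logarithmic factors. The second inequality of Lemma~\ref{lem:key} lets us remove them.

\begin{theorem}\label{thm:arms}
In every $k$-armed problem, for every $\lambda>0$ and every $\Pi^*$, Algorithm~2 satisfies
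\[
\Reg_T(\Pi^*)\le k(2+12\lambda)+\frac{T}{\lambda}\,(2\bar g+2\kappa+7).
\]
In particular, if $\lambda=\sqrt{(2g+7)T/(12k)}$, $\Pi^*=\Pi$ and $\bar g\le g$, then
\[
\Reg_T(\Pi)\le 7\sqrt{(2g+7)kT}+2k .
\]
\end{theorem}

For fixed $k$, the tuned regret is sublinear whenever $g=o(T)$.

\subsection{Optimality of the dependence on $\gamma$}

The next result shows that protection against inference error has to be paid for in advance, by exploring more even when inference happens to be exact.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $1\le g\le T$ and $0<B\le\sqrt{kgT}/1600$. There are a $k$-armed problem and a $g$-accurate engine with the following property. Every engine-based learner whose Bayesian regret with the exact engine is at most $B$ has Bayesian regret at least
\[
10^{-6}\min\Big\{T,\ \frac{kgT}{B}\Big\}
\]
with the $g$-accurate engine.
\end{theorem}

\begin{corollary}\label{cor:opt}
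Let $k\ge2$, $g\ge0$ and $k(1+g)\le T$.
\begin{enumerate}
\item[(i)] Up to absolute constants,
\[
\sup_{k\text{-armed problems}}\ \inf_{\text{engine-based learners}}\ \sup_{g\text{-accurate engines}}\Reg_T(\Pi)\asymp\sqrt{k(1+g)T},
\]
and Algorithm~2 attains this order.
\item[(ii)] Let $g\ge1$ and $\sqrt{T/k}\le\lambda\le\sqrt{gT/k}$. In every $k$-armed problem, Algorithm~2 has Bayesian regret at most $21k\lambda$ with the exact engine and at most $23gT/\lambda$ with every $g$-accurate engine. Conversely, suppose that an engine-based learner has Bayesian regret at most $Ck\lambda$ with the exact engine in every $k$-armed problem. Then for some problem and some $g$-accurate engine its Bayesian regret is at least $c_C\min\{T,gT/\lambda\}$, where $c_C>0$ depends only on $C$.
\end{enumerate}
\end{corollary}

Part (ii) identifies the role of the sensitivity in this setting. Each value of $|\gamma|$ in the stated range selects one point of the optimal trade-off, up to constants.

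\subsection{Frequentist bounds for a given variational family}

The error $g_t$ refers to a tilted posterior and may be hard to evaluate. We now replace it by a prior mass condition on $\sQ$, of the type used in~\cite{JHR}. For a true parameter $\theta_0$, let
\begin{equation}\label{eq:K}
K=\inf_{Q\in\sQ}\Big\{\KL(Q\|\Pi)+T\sup_a\E_Q\KL(P_{\theta_0,a}\|P_{\theta,a})+\lambda\sup_a\E_Q|r(a,\theta)-r(a,\theta_0)|\Big\}.
\end{equation}
We allow the likelihood to be raised to a power $\alpha\in\{1,\frac12\}$, so that the objective becomes
\begin{equation}\label{eq:temp}
\E_Q\Big[h(\theta)+\alpha\sum_{s<t}\log p_\theta(\xi_s\mid a_s)\Big]-\KL(Q\|\Pi).
\end{equation}
Suppose that in round $t$ it is maximized to within $\varepsilon_t$. The maximization is over $(a,Q)\in\sA\times\sQ$ with $h=\lambda r(a,\cdot)$ for Algorithm~1, and over $Q\in\sQ$ with $h=\lambda V$ for Algorithm~2. Put $\bar\varepsilon=T^{-1}\sum_t\E_{\theta_0}\varepsilon_t$.

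\begin{theorem}\label{thm:freq}
For either algorithm, any decision set $\sA$ and any family $\sQ$, the following hold.
\begin{enumerate}
\item[(i)] If $\alpha=1$ and Assumption~\ref{as:conf} holds, then
$\Reg_T(\theta_0)\le T(\bar\varepsilon+2K+2c)/\lambda+d(1+\lambda/4)$.
\item[(ii)] If $\alpha=\frac12$ and Assumption~\ref{as:extra} holds, then
$\Reg_T(\theta_0)\le T(\bar\varepsilon+K)/\lambda+d(1+\lambda/4)$.
\end{enumerate}
\end{theorem}

For the mean-field family, which consists of all product measures, $K$ is easy to bound. Let $\Pi$ be uniform on a coordinate cube in $\R^p$ of Euclidean diameter at most $2$ that contains $\theta_0$. Suppose that $\KL(P_{\theta_0,a}\|P_{\theta,a})$ and $|r(a,\theta)-r(a,\theta_0)|$ are both at most $\Lambda\|\theta-\theta_0\|$, where $\Lambda\ge1$. Take $Q$ uniform on a subcube that contains $\theta_0$ and is smaller by the factor $\Lambda(T+\lambda)$. This gives
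\begin{equation}\label{eq:mf}
K\le p\log\big(\Lambda(T+\lambda)\big)+2 .
\end{equation}
Neither identifiability nor log-concavity is needed.

\section{Special Cases of RSVB}\label{sec:special}

\subsection{Naive and loss-calibrated VB}

The engine in Theorem~\ref{thm:lower} is adversarial. The term $gT/\lambda$ also arises from an ordinary mean-field fit.

\begin{proposition}\label{prop:mf}
Let $N\ge2$ be an integer and $0<\Delta\le\frac12$. There is a two-armed problem in which the following rules, optimized exactly over all product measures, have Bayesian regret $\Delta T/2$:
\begin{enumerate}
\item[(i)] naive VB, variational Thompson sampling, and RSVB with any $\gamma>0$;
\item[(ii)] Algorithms~1 and~2 with any $\lambda<(\log N)/\Delta$, for which $g_t\le\log(2N)$ in every round.
\end{enumerate}
\end{proposition}

Part (i) includes loss-calibrated VB. Part (ii) shows that no fixed negative sensitivity is enough either. Sublinear worst-case regret requires $\lambda/g\to\infty$, where $g=\log(2N)$.

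\subsection{Translation-invariant families}\label{sec:gauss}

A large error does no harm in Algorithm~1 if it is the same for every action. Let $\sA\subset\R^p\setminus\{0\}$ be finite, $r(a,\theta)=\langle a,\theta\rangle$ and $P_{\theta,a}=N(\langle a,\theta\rangle,1)$. Let $\Pi=N(0,\Sigma)$, with $\Sigma$ nonsingular and $a^\top\Sigma a\le1$ on $\sA$. Write $m_t$ for the posterior mean and $\sigma_t(a)^2$ for the posterior variance of $\langle a,\theta\rangle$. The maximal information gain~\cite{SKKS} is $\Gamma_T=\max_{a_1,\dots,a_T}\frac12\sum_t\log(1+\sigma_t(a_t)^2)$.

\begin{proposition}\label{prop:gauss}
\begin{enumerate}
\item[(i)] Let $\sQ$ be closed under translations, as the mean-field family is, and let the fits be exact maximizers with finite value. Then Algorithm~1 has $g_t=0$ and plays a maximizer of $\langle a,m_t\rangle+\frac\lambda2\sigma_t(a)^2$. For a suitable $\lambda$,
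\[
\Reg_T(\Pi)\le\sqrt{32\,\Gamma_T\,T\log(2|\sA|^3)}+32\,\Gamma_T .
\]
\item[(ii)] There is an instance with $p=|\sA|=2$ in which solving (SO) with the mean-field posterior in place of $\Pi_t$ has Bayesian regret at least $c_0(T-1)$, for every sequence of sensitivities. Here $c_0>0$ is an absolute constant.
\end{enumerate}
\end{proposition}

The two rules use the same prior, family and risk measure. They differ only in whether the loss enters before or after the approximation. The bound in (i) does not depend on the size of the mean-field error, which can be of order $T$. For example, take $\Sigma=I$ and $p=T$. After $t$ plays of $(1,\dots,1)/\sqrt p$, the KL error of the mean-field fit is $\frac12[p\log(1+t/p)-\log(1+t)]$.

\section{Applications}\label{sec:app}

\subsection{Newsvendor model with censored demand}

A retailer orders $a\in[0,1]$ at unit cost $c_1\in(0,1)$ and sells at unit price. Demands $D_t\in[0,1]$ are independent, with a density indexed by $\theta$. Only the sales $\xi_t=\min(a_t,D_t)$ are observed, and $r(a,\theta)=\E_\theta\min(a,D)-c_1a$.

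\begin{lemma}\label{lem:nv}
For every prior on demand densities, Assumption~\ref{as:conf} holds with $c=\log(2T)$ and $d=2(1+\log T)$.
\end{lemma}

By~\eqref{eq:tuned}, Algorithm~2 tuned to a bound $g\ge\bar g$ has Bayesian regret $O(\sqrt{(g+\log T)T\log T})$. The prior may be nonparametric, and no condition is placed on its entropy.

\subsection{Linear bandits}

Let $\sA$ and $\Theta$ lie in the unit ball of $\R^p$, let $r(a,\theta)=\langle a,\theta\rangle$, and let $\xi-\langle a,\theta\rangle$ be centred and $1$-sub-Gaussian. Put $L=\log(1+T/p)$.

\begin{lemma}\label{lem:lin}
For every prior, Assumption~\ref{as:conf} holds with $c=(1+pL)/2$ and $d=16pL$.
\end{lemma}

The tuned Bayesian regret of Algorithm~2 is therefore $\tilde O(\sqrt{p(p+g)T})$, where $\tilde O$ hides logarithms. An error of order $p$ leaves the rate $\tilde O(p\sqrt T)$ unchanged.

Now take standard Gaussian noise, the uniform prior on $[-p^{-1/2},p^{-1/2}]^p$, the mean-field family, exact optimization and $\lambda=\sqrt T$. Theorem~\ref{thm:freq}(i) and~\eqref{eq:mf} give, for both algorithms and every $\theta_0$ in the cube,
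\[
\Reg_T(\theta_0)=O(p\sqrt T\log T).
\]

\subsection{Episodic reinforcement learning}

Here a decision $a$ is a policy and an observation is a trajectory of $M$ steps. The initial state has a known law. At step $j$, the parameter $\theta$ specifies the law $P_{\theta,j}(\cdot\mid x,u)$ of the reward and the next state, given the state $x$ and the control $u$. The total reward always lies in $[0,1]$, and $r(a,\theta)$ is its mean.

Following Xie et al.~\cite{Xie}, we say that $\theta_0$ has \emph{coverability} $C$ if there are probability measures $\mu_j$ such that, under $\theta_0$ and any policy, the law of $(x_j,u_j)$ has density at most $C$ with respect to $\mu_j$. In a tabular problem one can take $C$ to be the number of state--control pairs. Contextual bandits with $k$ arms and i.i.d.\ contexts have $M=1$ and $C=k$.

\begin{lemma}\label{lem:rl}
If $\theta_0$ has coverability $C$, then Assumption~\ref{as:extra} holds with $d=16CM^2\log T$, for every model class.
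\end{lemma}

By Theorem~\ref{thm:freq}(ii), both tempered algorithms satisfy
\[
\Reg_T(\theta_0)\le \frac{T(\bar\varepsilon+K)}{\lambda}+4(4+\lambda)\,CM^2\log T .
\]
Consider any $p$-parameter model that meets the conditions of~\eqref{eq:mf}, such as a neural network with bounded weights and transition probabilities bounded away from zero. Mean-field RSVB with $\lambda=\sqrt{pT/(CM^2)}$ and $\bar\varepsilon\le p$ then has regret $\tilde O(M\sqrt{CpT}+CM^2)$.

\section{Conclusion}\label{sec:conc}

In sequential problems, a negative sensitivity lets a variational posterior explore in spite of large errors. For $k$-armed problems we have determined the resulting price up to constants, and shown that no engine-based learner can lower it.

The results have limits. Tuning $\gamma$ requires an upper bound on the error. Theorem~\ref{thm:lower} shows that engine-based learners cannot avoid this, but it does not apply to learners that also process the raw observations. We make no general claim about the cost of fitting a tilted posterior, and the tilt $\lambda V$ can destroy log-concavity. Finally, our bounds cover problems that can be analysed by confidence bounds. We do not know how large the price of approximate inference is when good performance requires actions that are informative but not promising.

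\appendix
\section{Proofs}

We repeatedly use the Donsker--Varadhan inequality
\begin{equation}\tag{DV}
\E_Qf\le\KL(Q\|P)+\log\E_Pe^f .
\end{equation}
Put $b_t=\lambda v_t(a_t)+\lambda^2w_t(a_t)^2/4$. Assumption~\ref{as:conf}(i) and the inequality $xy\le x^2/4+y^2$ give
\begin{equation}\label{eq:amgm}
\lambda r(a_t,\theta')\le\lambda r(a_t,\theta)+Z_t(\theta)+Z_t(\theta')+b_t\qquad\text{for all }\theta,\theta'.
\end{equation}
Assumption~\ref{as:conf}(iii) gives
\begin{equation}\label{eq:bsum}
\frac1\lambda\sum_{t\le T}b_t\le d\Big(1+\frac\lambda4\Big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\PP^*$ be the actual joint law of $\theta$, the variables that generate $\sF_t$, and $\theta_t'$. Define $\PP^\circ$ by drawing $\theta$ from $\Pi$, running the same algorithm up to the fit in round $t$, and then drawing $\theta_t'$ from $\Pi_t^{\lambda V}$. The conditional law of the history given $\theta$ is the same under both. By the chain rule,
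\[
\KL(\PP^*\|\PP^\circ)=\kappa+\E^*g_t .
\]
Under $\PP^\circ$ and given $\sF_t$, the variables $\theta$ and $\theta'_t$ are independent, with laws $\Pi_t$ and $\Pi_t^{\lambda V}$. Hence
\[
\E^\circ\big[e^{X_t}\mid\sF_t\big]=\E_{\Pi_t}\big[e^{\lambda V}\big]\cdot\frac{\E_{\Pi_t}\big[e^{\lambda V}e^{Z_t-\lambda V}\big]}{\E_{\Pi_t}\big[e^{\lambda V}\big]}=\E_{\Pi_t}e^{Z_t}.
\]
It follows that $\E^\circ e^{X_t}\le e^c$ and $\E^\circ e^{(X_t)_+}\le1+e^c$. Apply (DV) to $X_t$ and to $(X_t)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The joint laws of $\theta$ and the history under $\Pi^*$ and under $\Pi$ have KL divergence $\kappa$. So (DV) and Assumption~\ref{as:conf}(ii) give $\E^*Z_t(\theta)\le\kappa+c$.

In Algorithm~2 we have $V(\theta_t')=r(a_t,\theta_t')$. By~\eqref{eq:amgm},
\[
\lambda\big(V(\theta)-r(a_t,\theta)\big)\le X_t+Z_t(\theta)+b_t .
\]
Take expectations, use Lemma~\ref{lem:key}, sum over $t$ and apply~\eqref{eq:bsum}. This proves~\eqref{eq:main}.

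For Algorithm~1, let $Y_t=\lambda V(\theta)-\Phi_t(\lambda V)+\Phi_t(Z_t)$. Conditioning on $\sF_t$ shows that $\E^\Pi e^{Y_t}=\E^\Pi e^{Z_t(\theta)}\le e^c$. Hence $\E^*Y_t\le\kappa+c$.

By~\eqref{eq:elbo}, \eqref{eq:g} and the choice of $a_t$, we have $\Phi_t(\lambda r(a,\cdot))\le\Phi_t(\lambda r(a_t,\cdot))+g_t$ for every $a$. Since $e^{\lambda V}\le\sum_ae^{\lambda r(a,\cdot)}$,
\begin{align*}
\Phi_t(\lambda V)&\le\log|\sA|+g_t+\Phi_t(\lambda r(a_t,\cdot))\\
&\le\log|\sA|+g_t+\lambda r(a_t,\theta)+Z_t(\theta)+\Phi_t(Z_t)+b_t .
\end{align*}
The second line follows by exponentiating~\eqref{eq:amgm} and integrating $\theta'$ against $\Pi_t$. Therefore
\[
\lambda\big(V(\theta)-r(a_t,\theta)\big)\le Y_t+Z_t(\theta)+g_t+\log|\sA|+b_t,
\]
and we conclude as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:arms}}

Given $\theta$, generate an i.i.d.\ sequence for each arm and reveal its entries in order as that arm is played. Let $\hat\mu_{a,n}$ be the mean of the first $n$ entries for arm $a$, and let $n_t(a)$ be the number of plays of $a$ before round $t$. For any $\theta'$, with $a=a(\theta')$ and $n=n_t(a)$, define
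\[
Z_t(\theta')=\lambda\big(V(\theta')-\hat\mu_{a,n}\big)-\frac{\lambda^2}{n},
\]
and set $Z_t(\theta')=-\infty$ if $n=0$.

We first check the hypothesis of Lemma~\ref{lem:key}. Fix $\theta$ and $z>0$. Let $U_n=n(V(\theta)-\hat\mu_{a(\theta),n})$ and $u=2z/\lambda$. The process $\exp(uU_n-nu^2/2)$ is a nonnegative supermartingale that starts at $1$. If $Z_t(\theta)>z$, then $U_n>\lambda+nu/2$ for some $n$, so this process exceeds $e^{u\lambda}=e^{2z}$. By the maximal inequality, $\PP_\theta(Z_t(\theta)>z)\le e^{-2z}$. Hence
\[
\E_\theta e^{Z_t(\theta)}\le1+\int_0^\infty e^{-z}\,dz=2 .
\]
With $W_t=(X_t)_+$, Lemma~\ref{lem:key} now gives
\begin{equation}\label{eq:W}
\E^*W_t\le\kappa+\E^*g_t+\log3 .
\end{equation}

Write $\Delta_a=V(\theta)-r(a,\theta)\le2$. The term $V(\theta_t')$ cancels in $X_t$. So if $a_t=a$ and $n=n_t(a)\ge1$, then
\begin{equation}\label{eq:gap}
\Delta_a\le\frac{W_t}{\lambda}+\frac\lambda n+\big(\hat\mu_{a,n}-r(a,\theta)\big).
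\end{equation}

Arms with $\Delta_a\le4/\lambda$ contribute at most $4T/\lambda$ to the regret in total. For any other arm, call a play \emph{exceptional} if $n<4\lambda/\Delta_a$ or $\hat\mu_{a,n}-r(a,\theta)>\Delta_a/4$. Given $\theta$, the expected number of exceptional plays of $a$ is at most
\[
1+\frac{4\lambda}{\Delta_a}+\sum_{n\ge1}e^{-n\Delta_a^2/32}\le1+\frac{4\lambda}{\Delta_a}+\frac{32}{\Delta_a^2}.
\]
Their expected cost is at most $\Delta_a+4\lambda+32/\Delta_a\le2+12\lambda$. For the remaining plays, \eqref{eq:gap} gives $\Delta_a\le2W_t/\lambda$. Adding the three contributions and using~\eqref{eq:W},
\[
\Reg_T(\Pi^*)\le\frac{4T}{\lambda}+k(2+12\lambda)+\frac{2T}{\lambda}(\kappa+\bar g+\log3).
\]
The two claims follow from $4+2\log3\le7$ and $2\sqrt{12}\le7$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
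\emph{The problem.} Let
\[
\Delta=\min\Big\{\frac1{24},\ \frac{kg}{80000B}\Big\},\qquad x=\frac{g}{5000\Delta^2},\qquad N=\lfloor x\rfloor .
\]
The hypotheses on $g$ and $B$ give $\Delta^2\ge g/(2500T)$, so $N\le T/2$.

The arms are $0,\dots,k-1$ and the rewards are $\pm1$. Let $\Theta=\{0,\dots,k-1\}$. Put $\Pi(0)=\frac12$ and spread the remaining mass uniformly. Arm $0$ always has mean $0$. Arm $j\ge1$ has mean $\Delta$ if $\theta=j$ and mean $-\Delta$ otherwise. The log-likelihood ratio of $\theta=j$ to $\theta=0$ is $\beta$ times the sum of the rewards of arm $j$, where
\[
\beta=\log\frac{1+\Delta}{1-\Delta}\le3\Delta .
\]

\emph{The engine.} For each arm $j\ge1$ the engine keeps an independent stream of simulated $\pm1$ rewards with mean $-\Delta$, and an offset $o_j$ that starts at $0$. When arm $j$ is played and $|o_j|\le g/4$, the engine records the next simulated reward and adds $\beta\,(\text{real}-\text{simulated})$ to $o_j$. If $|o_j|>g/4$, it records the real reward and leaves $o_j$ unchanged. It answers all queries exactly for the posterior $\tilde\Pi_t$ computed from the recorded rewards.

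Each update changes $o_j$ by at most $2\beta\le g/4$, so $|o_j|\le g/2$ at all times. With $o_0=0$, we have $\log(\Pi_t(j)/\tilde\Pi_t(j))=o_j+\text{const}$. The oscillation of this function of $j$ is at most $g$, and a common tilt does not change it. Hence $e^{-g}\le\tilde\Pi^h_t/\Pi^h_t\le e^g$ for every $h$, including $h=0$. Both inequalities of Definition~\ref{def:engine} follow, so the engine is $g$-accurate.

\emph{A coupling.} Fix $j\ge1$ and run the learner with this engine under $\theta=j$. Define a reference run that uses the same random variables, but in which the engine always records simulated rewards for arm $j$.

In the reference run, every reward recorded for an arm $i\ge1$ is conditionally a fresh $\pm1$ variable with mean $-\Delta$. For $i\ne j$ this holds because the real and simulated streams have the same law and the choice between them depends only on the past. The actions in the reference run therefore have the same law as under $\theta=0$ with the exact engine. Let $n_j$ be the number of plays of arm $j$ in the reference run. The learner's Bayesian regret with the exact engine is at least $\frac12\Delta\sum_{j\ge1}\E n_j$. By Markov's inequality,
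\begin{equation}\label{eq:markov}
\frac1{k-1}\sum_{j\ge1}\PP(n_j>N)\le\frac{2B}{\Delta(k-1)x}\le\frac{20000B\Delta}{kg}\le\frac14 .
\end{equation}

Let $D_i$ be the $i$th real reward of arm $j$ minus its $i$th simulated reward. The $D_i$ are i.i.d., with mean $2\Delta$ and variance at most $2$. Let $G_j$ be the event that $|\beta\sum_{i\le n}D_i|\le g/4$ for all $n\le N$. The drift up to time $N$ is at most $2\beta\Delta N\le g/8$. Kolmogorov's inequality gives
\[
\PP(G_j^c)\le\frac{2\beta^2N}{(g/8)^2}\le\frac{1152}{5000\,g}\le\frac14 .
\]

On $G_j\cap\{n_j\le N\}$ the two runs coincide. On that event the learner plays the best arm at most $T/2$ times, so its regret is at least $\Delta T/2$. By~\eqref{eq:markov}, the event has probability at least $\frac12$ on average over $j$. Since $\Pi(\theta\ne0)=\frac12$, the Bayesian regret is at least $\Delta T/8\ge10^{-6}\min\{T,kgT/B\}$.
\end{proof}

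\begin{proof}[Proof of Corollary~\ref{cor:opt}]
(i) The upper bound is Theorem~\ref{thm:arms}. For the lower bound with $g\ge1$, apply Theorem~\ref{thm:lower} with $B=\sqrt{kgT}/1600$. The exact engine is also $g$-accurate, so one of the two engines forces regret at least $10^{-6}\sqrt{kgT}$. For $g<1$ we use the standard fact that, when $T\ge k$, some prior on $k$-armed Bernoulli bandits forces every strategy to have Bayesian regret at least $\sqrt{kT}/20$; see~\cite{BL}.

(ii) In the stated range we have $\lambda\ge1$ and $T/\lambda\le k\lambda\le gT/\lambda$. The upper bounds then follow from Theorem~\ref{thm:arms}. For the converse, put $B=Ck\lambda$. If $B\le\sqrt{kgT}/1600$, apply Theorem~\ref{thm:lower}. Otherwise $gT/\lambda\le1600C\sqrt{kgT}$, and part (i) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:freq}}

We may assume that $K<\infty$. Write $\E_0=\E_{\theta_0}$ and
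\[
\ell_t(\theta)=\sum_{s<t}\log\frac{p_\theta(\xi_s\mid a_s)}{p_{\theta_0}(\xi_s\mid a_s)}.
\]
Replacing the log-likelihood in~\eqref{eq:temp} by $\ell_t$ changes the objective by a constant. Let $J_t$ be the value attained after this replacement. For Algorithm~1, write $Q_t=Q_{t,a_t}$ and draw $\theta'_t\sim Q_t$ for the purposes of the proof. For both algorithms, with $\E'$ denoting the average over $\theta_t'$,
\[
J_t=\E'\big[\lambda r(a_t,\theta_t')+\alpha\ell_t(\theta_t')\big]-\KL(Q_t\|\Pi).
\]

Fix $Q\in\sQ$ for which the expression in~\eqref{eq:K} is finite. Let $A$ be the sum of its first two terms, and let $\lambda\delta$ be the third. Then $\E_0[\KL(Q\|\Pi)-\alpha\E_Q\ell_t]\le A$. We compare $J_t$ with the value of $(a(\theta_0),Q)$, using $V\ge r(a(\theta_0),\cdot)$ for Algorithm~2. This gives
\begin{equation}\label{eq:Jlow}
\E_0J_t\ge\lambda V(\theta_0)-\lambda\delta-A-\E_0\varepsilon_t .
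\end{equation}

(i) Let $\Xi_t=\log\int e^{\ell_t+Z_t}\,d\Pi$. The strategy does not depend on the parameter, so a change of measure gives $\E_0e^{\Xi_t}\le\E^\Pi e^{Z_t(\theta)}\le e^c$. Thus $\E_0\Xi_t\le c$. By (DV),
\[
\E_{Q_t}[Z_t+\ell_t]-\KL(Q_t\|\Pi)\le\Xi_t,\qquad \E_QZ_t\le\Xi_t+\KL(Q\|\Pi)-\E_Q\ell_t .
\]
Apply~\eqref{eq:amgm} with $\theta'=\theta_t'$ and average over $\theta\sim Q$. We obtain
\[
\E_0J_t\le\E_0\big[\lambda r(a_t,\theta_0)+b_t\big]+\lambda\delta+2c+A .
\]
Combine this with~\eqref{eq:Jlow}, sum over $t$, use~\eqref{eq:bsum}, and take the infimum over $Q$.

(ii) Let $\Xi_t=\log\int e^{\ell_t/2+S_t}\,d\Pi$. For each $\theta$, the process $e^{\ell_t(\theta)/2+S_t(\theta)}$ is a supermartingale under $\theta_0$. Indeed, given the past and the action, its one-step multiplier has mean $(1-H^2)e^{H^2}\le1$. Hence $\E_0\Xi_t\le0$.

Assumption~\ref{as:extra} gives $\lambda r(a_t,\theta_t')\le\lambda r(a_t,\theta_0)+S_t(\theta_t')+b_t$. By (DV),
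\[
\E_0J_t\le\E_0\big[\lambda r(a_t,\theta_0)+b_t+\Xi_t\big]\le\E_0\big[\lambda r(a_t,\theta_0)+b_t\big].
\]
We conclude from~\eqref{eq:Jlow} as in part (i). \qed

\subsection{Proofs in Section~\ref{sec:special}}

\begin{proof}[Proof of Proposition~\ref{prop:mf}]
Let $\theta=(s,u,u')$, where $s=\pm1$ with equal probability. If $s=1$, then $u=u'$ is uniform on $\{1,\dots,N\}$. If $s=-1$, then $u=u'=0$. Rewards are $\pm1$. Arm $0$ has mean $0$ and arm $1$ has mean $s\Delta$. Playing arm $0$ leaves the posterior unchanged. It therefore suffices to show that each rule chooses arm $0$ under the prior.

A product measure with finite KL divergence has $u=u'$ almost surely, so it is a point mass. Point masses with $s=-1$ and with $s=1$ have divergence $\log2$ and $\log(2N)$, respectively.

Naive VB and variational Thompson sampling thus select $s=-1$ and play arm $0$. For $\gamma>0$, the value of $\max_Q\{\gamma\E_QR(a,\theta)-\KL(Q\|\Pi)\}$ is $-\log2$ for arm $0$ and $\gamma\Delta-\log2$ for arm $1$. The minimizer is again arm $0$.

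Now let $\lambda\Delta<\log N$. In Algorithm~2, the point mass with $s=-1$ has value $-\log2$, and the others have the smaller value $\lambda\Delta-\log(2N)$. In Algorithm~1, arm $0$ has value $-\log2$, and arm $1$ has the smaller value $\max\{\lambda\Delta-\log(2N),-\lambda\Delta-\log2\}$. Both algorithms play arm $0$. Finally, all tilts depend only on $s$, so each tilted posterior has an atom of mass at least $1/(2N)$. Hence $g_t\le\log(2N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
(i) A linear tilt of a Gaussian is a translate of it. As $\sQ$ is closed under translations, $\min_{Q\in\sQ}\KL(Q\|\Pi_t^{\lambda r(a,\cdot)})$ does not depend on $a$. So $g_t=0$, and by~\eqref{eq:elbo} the action $a_t$ maximizes
\[
\Phi_t(\lambda r(a,\cdot))=\lambda\langle a,m_t\rangle+\tfrac12\lambda^2\sigma_t(a)^2 .
\]
Take $Z_t(\theta)=\max_a\langle a,\theta-m_t\rangle^2/(4\sigma_t(a)^2)$. Then $\E^\Pi e^{Z_t(\theta)}\le\sqrt2\,|\sA|$, and Assumption~\ref{as:conf}(i) holds with $v_t=0$ and $w_t^2=8\sigma_t^2$. Since $y\le2\log(1+y)$ on $[0,1]$, we have $\sum_tw_t(a_t)^2\le32\Gamma_T$. Apply Theorem~\ref{thm:main} and~\eqref{eq:tuned} with $G=\log(2|\sA|^3)$.

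(ii) Let $\Sigma=I$ and $a_\pm=(1,\pm1)/\sqrt2$. The mean rewards $\mu_\pm$ are independent $N(0,1)$ variables. The mean-field fit to a Gaussian keeps its mean and the diagonal of its precision matrix. Both diagonal entries equal $1+(t-1)/2$, whatever has been played. The two rewards therefore have equal variance under the fit. For every $\gamma$, the plug-in rule plays the arm with the larger posterior mean.

Consider the event that $\mu_+\in[1,2]$, $\mu_-\ge3$, the first observation of $a_-$ is negative, and all partial sums of the observations of $a_+$ are positive. It has a positive probability $c_0$. On this event $a_-$ is played at most once, so the regret is at least $T-1$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:app}}

\begin{proof}[Proof of Lemma~\ref{lem:nv}]
Let $\bar F_\theta(x)=\PP_\theta(D>x)$, so that $r(a,\theta)=\int_0^a\bar F_\theta(x)\,dx-c_1a$. The indicator $\one\{D_s>x\}$ is observed whenever $a_s>x$. Let $n_t(x)$ be the number of such rounds $s<t$, and let $\hat F_t(x)$ be the mean of the observed indicators (zero if there are none). Define
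\begin{gather*}
Z_t(\theta)=\int_0^1n_t(x)\big(\hat F_t(x)-\bar F_\theta(x)\big)^2dx,\\
v_t(a)=\int_0^a\one\{n_t(x)=0\}\,dx,\qquad w_t(a)^2=2\int_0^a\frac{\one\{n_t(x)\ge1\}}{n_t(x)}\,dx .
\end{gather*}
Condition (i) follows from the Cauchy--Schwarz and triangle inequalities.

For fixed $x$ and $\theta$, the successive observed indicators are i.i.d.\ Bernoulli variables. If $\hat F$ is the mean of $n$ of them, then $\sqrt n(\hat F-\bar F_\theta(x))$ is sub-Gaussian with variance proxy $\frac14$. Hence $\E\exp(n(\hat F-\bar F_\theta(x))^2)\le\sqrt2$. Jensen's inequality in $x$ and a sum over the $T$ possible values of $n_t(x)$ give $\E_\theta e^{Z_t(\theta)}\le2T$. This is (ii).

Finally, $n_t(x)$ increases by one whenever $a_t>x$. Summing over $t$ inside the integrals gives $\sum_tv_t(a_t)\le1$ and $\sum_tw_t(a_t)^2\le2(1+\log T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
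Let $G_t=I+\sum_{s<t}a_sa_s^\top$, $\hat\theta_t=G_t^{-1}\sum_{s<t}a_s\xi_s$ and $U_t=\sum_{s<t}a_s(\xi_s-\langle a_s,\theta\rangle)$. Write $\|y\|_G^2=y^\top Gy$. Put
\[
Z_t(\theta)=\tfrac14\|\theta-\hat\theta_t\|_{G_t}^2,\qquad v_t=0,\qquad w_t(a)^2=8\|a\|^2_{G_t^{-1}} .
\]
Condition (i) follows from the Cauchy--Schwarz inequality.

For (ii) we use the method of mixtures, as in~\cite{APS}. For each $y\in\R^p$, the variable $\exp(\langle y,U_t\rangle-\frac12\sum_{s<t}\langle y,a_s\rangle^2)$ has mean at most $1$. Integrating over $y\sim N(0,I)$ gives
\[
\E_\theta\big[(\det G_t)^{-1/2}\exp(\tfrac12\|U_t\|^2_{G_t^{-1}})\big]\le1 .
\]
We have $\log\det G_t\le pL$ for $t\le T+1$. Also $\hat\theta_t-\theta=G_t^{-1}(U_t-\theta)$, so $Z_t(\theta)\le\frac12\|U_t\|^2_{G_t^{-1}}+\frac12$. This proves (ii).

For (iii), $\|a_t\|^2_{G_t^{-1}}\le1$ implies $\|a_t\|^2_{G_t^{-1}}\le2\log(\det G_{t+1}/\det G_t)$. These terms sum to at most $2pL$.
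\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rl}]
We follow the potential argument of~\cite{Xie}. Let $\rho_j^a\le C$ be the $\mu_j$-density of $(x_j,u_j)$ under $\theta_0$ and the policy $a$. Fix $\theta$, and let $f_j(x,u)\le1$ be the total variation distance between $P_{\theta_0,j}(\cdot\mid x,u)$ and $P_{\theta,j}(\cdot\mid x,u)$. Coupling the two trajectories step by step gives
\[
r(a,\theta)-r(a,\theta_0)\le\sum_{j=1}^M\int\rho^a_jf_j\,d\mu_j .
\]

Let $\nu$ and $\nu'$ be the laws of $(x_j,u_j)$ under $\theta_0$ and $\theta$, for the policy $a$. By the triangle and data processing inequalities,
\[
H(\nu\otimes P_{\theta_0,j},\nu\otimes P_{\theta,j})\le H(\nu\otimes P_{\theta_0,j},\nu'\otimes P_{\theta,j})+H(\nu',\nu)\le2H(P_{\theta_0,a},P_{\theta,a}).
\]
Total variation is at most $\sqrt2\,H$, so $\int\rho_j^af_j^2\,d\mu_j\le8H^2(P_{\theta_0,a},P_{\theta,a})$. With $N_{t,j}=\sum_{s<t}\rho_j^{a_s}$, this gives $\int N_{t,j}f_j^2\,d\mu_j\le8S_t(\theta)$.

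Split each integral according to whether $N_{t,j}<C$, and apply the Cauchy--Schwarz inequality on the second part. The inequality in Assumption~\ref{as:extra} then holds with
\[
v_t(a)=\sum_j\int_{\{N_{t,j}<C\}}\rho_j^a\,d\mu_j,\qquad w_t(a)^2=8M\sum_j\int_{\{N_{t,j}\ge C\}}\frac{(\rho_j^a)^2}{N_{t,j}}\,d\mu_j .
\]

It remains to sum over $t$, which we do pointwise in $(x,u)$. The increments $\rho_j^{a_t}$ made while $N_{t,j}<C$ add up to at most $2C$. Once $N_{t,j}\ge C$, we have $(\rho_j^{a_t})^2/N_{t,j}\le2C\log(N_{t+1,j}/N_{t,j})$. Since $N_{T+1,j}\le CT$, these terms add up to at most $2C\log T$. Hence $\sum_tv_t(a_t)\le2CM$ and $\sum_tw_t(a_t)^2\le16CM^2\log T$. Both are at most $d$, because $T\ge2$.
\end{proof}

\end{document}
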